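\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\degmax}{d_{\textup{max}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Unlimited benefit of cooperation in planar relative localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In relative localization, $N$ agents estimate their independent random positions from differences between neighbors, observed here in Gaussian noise. If the prior is Gaussian and the degrees are bounded, a number of hops independent of $N$ is known to give nearly the optimal mean square error. We show that in the plane this fails for other priors. For every $K$ we construct a density, as close as desired in ratio to a Gaussian one, and arbitrarily large graphs of bounded degree on which, with i.i.d.\ positions, every estimator using $c\log N$ hops has at least $K$ times the centralized error. The prior variance and the degree bound depend on $K$ and on the closeness, but not on $N$. The gap persists if the local estimator enjoys half the noise variance, and for this stronger comparison the order $\log N$ is sharp. Two dimensions are necessary: for scalar positions with arbitrary independent priors of bounded variance, and a fixed noise level, the measurements beyond $t$ hops reduce the network-averaged error by $O(t^{-1/18})$ on every graph, whatever its size and degrees.
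\end{abstract}

\section{Introduction}
This paper asks how far information has to travel in a network that localizes itself. Each node of a graph has an unknown position, and each edge carries a noisy measurement of the difference between the positions of its endpoints. Positions are scalars in clock synchronization and vectors in spatial localization. We compare the best estimate that a node can form from the measurements within $t$ hops with the best estimate based on all the measurements.

\subsection*{Contribution}
Rossi, Frasca and Fagnani~\cite{RFF13} studied gradient descent for a regularized least-squares cost, with prior variance $\nu^2$ and noise variance $\sigma^2$. They proved that its error comes within a factor $1+\eps$ of its limit in a time that depends only on $\eps$, $\nu/\sigma$ and the maximum degree. They read this as an inherent limit on the benefit of cooperation, and asked how that benefit depends on the task and on the model. Their benchmark, however, is the best \emph{linear} estimator. This is optimal for Gaussian priors and noise, but for other priors a nonlinear estimator could in principle extract much more from distant data. We determine whether it can, for independent positions and Gaussian noise. Although the linear theory is the same in every dimension, the answer is not.

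Our main result, Theorem~\ref{th:plane}, is that in the plane the benefit of cooperation is unlimited. For any $K$ there are a prior and arbitrarily large networks of bounded degree on which the centralized error is at most $3\sigma^2$, while the error after $c\log N$ hops is at least $K\sigma^2$. All the agents have the same prior, all the edges have the same isotropic noise, and no position is known in advance. Moreover, the prior density can be taken within a factor $1\pm\eps$ of a Gaussian one. The ratio $\nu/\sigma$ and the degree bound are very large constants, which depend on $K$ and $\eps$. The lower bound survives if the local estimator is given half the noise variance. Proposition~\ref{prop:log} shows that with any such margin, and bounded degrees, $O(\log N)$ hops always suffice up to an additive $\eps$.

We then prove that no such example exists on the line (Theorem~\ref{th:line}). For arbitrary independent scalar priors of variance at most $\nu^2$, the excess error after $t$ hops, averaged over the nodes, is $O(t^{-1/18})$. The constant depends only on $\nu$ and $\sigma$, and no bound on the degrees is needed. Thus a radius of cooperation that guarantees a given additive accuracy, uniformly over networks and priors, exists for all $\nu$ and $\sigma$ exactly when the positions are scalar.

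\subsection*{Related Literature}
The error of linear estimators from relative measurements is analyzed in~\cite{BH09}. The bound of~\cite{RFF13} is extended to relative and absolute measurements in~\cite{RFF17}, and algorithms for Gaussian mixture noise are designed in~\cite{RCF19}.

The closest work on nonlinear estimators is by El Alaoui and Montanari~\cite{EM19}. They consider finite alphabets, with a small fraction of the labels revealed. For almost every such fraction, they prove that local estimators are asymptotically optimal on a class of amenable graphs. They also exhibit a gap for $\Z_q$-synchronization on random regular graphs; see also~\cite{M15}. In that example the modular arithmetic is built into the measurements. In ours the measurements are real differences in Gaussian noise, and the main work is to make the graph extract modular arithmetic from a single, almost Gaussian prior. Our scalar theorem needs neither amenability nor revealed labels.

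The construction borrows from integer ambiguity resolution~\cite{T95}, Chinese remainder codes~\cite{GRS00}, fault-tolerant circuits~\cite{vN56} and seeded decoding~\cite{KRU11}. The scalar proof combines a formula of Hazan and Jaakkola~\cite{HJ12}, the convex extension of submodular functions~\cite{B19}, composite subgradient descent~\cite{DSST10}, and an entropy inequality of the kind used in~\cite{GRST21}. We prove the versions that we need.

\subsection*{Paper organization}
Section~\ref{sect:problem} states the problem. The planar example is defined in Section~\ref{sect:def} and analyzed in Section~\ref{sect:analysis}. Section~\ref{sect:line}, which can be read independently of these two, treats scalar positions. The last section lists some open questions.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $g_s$ for the centered Gaussian density on $\R^2$ with covariance $s^2I$, and $\KL$ for relative entropy. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

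\section{The relative localization problem}\label{sect:problem}
Let $\G$ be a connected simple graph with $N\ge2$ nodes, edge set $E$, degrees $d_i$ and maximum degree $\degmax$. Node $i$ has a position $\bar x_i\in\R^k$. The positions are independent, with known laws $\mu_i$ whose covariances are at most $\nu^2I$. Each edge carries a measurement
$$b_{ij}=\bar x_i-\bar x_j+n_{ij},$$
with the conventions $b_{ji}=-b_{ij}$ and $n_{ji}=-n_{ij}$. The noises of different edges are centered Gaussian vectors of covariance $\sigma^2I$, independent of each other and of the positions. We collect positions and measurements in $\bar\xx$ and $\bb$.

Let $\F_{i,t}$ be generated by the measurements on the edges having both endpoints within distance $t$ of $i$. We define
$$H_t=\frac1N\sum_i\E\big|\bar x_i-\E[\bar x_i\mid\F_{i,t}]\big|^2,\qquad
H_\infty=\frac1N\sum_i\E\big|\bar x_i-\E[\bar x_i\mid\bb]\big|^2 .$$
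So $H_t$ is the least error of any $t$-hop estimator, even one that knows the whole graph and has no limits on computation or message size. We write $H_t(\sigma)$ when the noise level matters. This quantity is nonincreasing in $t$. It is nondecreasing in $\sigma$, because an estimator can add noise to its data.

\section{Definition of the prior and of the network}\label{sect:def}
We take $k=2$. The construction has two large integer parameters: $P$ fixes the prior and the degrees, and $\ell$ fixes the size. A quantity is called \emph{negligible} if it is $O(e^{-cP})$.

\paragraph{The prior.} Choose distinct primes $q_1,\dots,q_{10}$ in $[P,2P]$, and define twelve frequencies by
$$\theta_1=(\sqrt{300P},0),\quad \theta_2=(0,10\sqrt{300P}),\quad
\theta_{\kappa+2}=10^{\kappa+1}\theta_1+\frac{\theta_1-\theta_2}{q_\kappa}$$
for $1\le\kappa\le10$. For large $P$ they satisfy
\begin{equation}\label{eq:freq}
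100^jP\le|\theta_j|^2/2\le2\cdot100^jP .
\end{equation}
Put $\phi_j(x)=\ip{\theta_j}{x}/2\pi$, so that
\begin{equation}\label{eq:beat}
\phi_{\kappa+2}=10^{\kappa+1}\phi_1+(\phi_1-\phi_2)/q_\kappa .
\end{equation}
Let $a_1,a_2$ be the basis of $\R^2$ dual to $\phi_1,\phi_2$. Both vectors have length of order $P^{-1/2}$. The prior is
\begin{equation}\label{eq:prior}
\mu(x)=g_\nu(x)\Big(1+\sum_{j=1}^{12}\delta_j\sin\ip{\theta_j}{x}\Big),\qquad
\nu=e^{40P},\quad\delta_j=e^{-3(13-j)P}.
\end{equation}
We have $|\mu/g_\nu-1|\le12e^{-3P}$. Since the sine is odd, $\mu$ is a probability density with second moment matrix $\nu^2I$.

\paragraph{The building blocks.}
A \emph{core} is a clique of $J=P^6$ numbered nodes. The first one is its \emph{leader}, and $\xi_w$ denotes the position of the leader of core $w$. To \emph{join} two cores means to add all $J^2$ edges between them.

A \emph{probe} of type $j\in\{0,\dots,12\}$ is a node whose neighbors are exactly the first $100^j$ nodes of one core. For $j\ge1$, a \emph{bundle} of type $j$ consists of
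$$m_j=\lceil e^{5P}\delta_j^{-2}\rceil\le2e^{77P}$$
probes of type $j$ on the same core.

A \emph{hub} is a core with one bundle of type 1, one bundle of type 2, and $m_0=\lceil\nu^2P^{-4}\rceil$ probes of type 0. A \emph{seed} is a hub that has $\lceil\nu^2P^2\rceil$ probes of type 0 instead.

Let $L=P^{32}$. A \emph{wire} of color $\kappa$ from hub $u$ to hub $v$ is a chain $u=w_0,w_1,\dots,w_{2L}=v$ in which consecutive cores are joined and the inner cores are new. Each of $w_1,\dots,w_L$ carries a bundle of type 1, each of $w_L,\dots,w_{2L-1}$ carries a bundle of type 2, and $w_L$ also carries a bundle of type $\kappa+2$. A \emph{link} of color $\kappa$ between $u$ and $v$ is a pair of wires of color $\kappa$, one in each direction.

The purpose of these blocks is the following. In~\eqref{eq:prior} higher frequencies have larger amplitudes, but they are more easily erased by noise. As a result, a bundle of type $j$ reveals $\phi_j(\xi_w)$ modulo 1 and almost nothing else about $\xi_w$. The first half of a wire therefore transmits only the first coordinate, and the second half only the second coordinate. By~\eqref{eq:beat}, the middle core relates the two modulo $q_\kappa$.

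\paragraph{The network.}
There is a 10-regular graph of girth larger than $2\ell$ with at most $C^\ell$ vertices~\cite{ES63}. Passing to its bipartite double cover, we obtain such a graph $F$ with a proper edge coloring by $1,\dots,10$. On $V(F)\times\{0,\dots,\ell\}$, connect $(x,h)$ to $(y,h+1)$ if $xy$ is an edge of $F$ with color at most 5 and $h$ is even, or with color at least 6 and $h$ is odd. The \emph{skeleton} is a connected component of this graph, and $h$ is the \emph{layer}.

The edges at a vertex of the skeleton have distinct colors. Hence its cycles project to non-backtracking closed walks in $F$, and its girth exceeds $2\ell$. Every vertex has five neighbors in each adjacent layer, so all the layers have the same size.

The network $\G$ is obtained by replacing every vertex of the skeleton with a hub, which is a seed if and only if its layer is 0, and every edge with a link of the same color. Clearly $\degmax\le e^{81P}$.

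\section{Analysis}\label{sect:analysis}
The results on the construction are stated under the following assumption.
\begin{assumption}\label{ass}
The graph is that of Section~\ref{sect:def}, the positions are i.i.d.\ with density~\eqref{eq:prior}, $P$ exceeds a suitable absolute constant, and $\ell\ge P^7$.
\end{assumption}
We record two counts. First, $N\le C^\ell$. Second, each hub accounts for $O(Le^{77P})$ nodes other than probes of type 0, while $m_0\ge e^{80P}P^{-4}$. So all but a negligible fraction of the nodes are probes of type 0, and at least $N/3$ nodes are probes of type 0 in layers above $\ell/2$.

For a probe $p$ of type $j$, let $\bar n_p$ be the average of $n_{pi}$ over its neighbors $i$, and put $y_p=\bar x_p+\bar n_p$. Its measurements are
\begin{equation}\label{eq:probe}
b_{pi}=y_p-\bar x_i+(n_{pi}-\bar n_p),
\end{equation}
and the residuals $n_{pi}-\bar n_p$ are independent of $y_p$. The density of $y_p$ is $\mu*g_s$, where $s^2=\sigma^2100^{-j}$.

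\subsection{Centralized mean-square performance}
An estimator with access to all the data can decode the hubs layer by layer, starting from the seeds.

\begin{proposition}[Centralized error]\label{prop:global}
Under Assumption~\ref{ass}, $H_\infty(1)\le3$.
\end{proposition}
\begin{proof}
\emph{Elementary estimates.} We use three of them.

(a) The leaders of joined cores $w,w'$ are connected by $J-1$ edge-disjoint paths, each made of three joining edges. Averaging the sums of the measurements along these paths estimates $\xi_w-\xi_{w'}$, with a Gaussian error of variance $O(1/J)$. Differences inside a core are estimated with the same accuracy along two-edge paths of the clique. Under any $\phi_j$ these errors have variance $O(P^{-5})$, so they exceed $P^{-2}/2$ with negligible probability.

(b) Suppose that $w$ carries a bundle of type $j$, and let $\xi'$ be the barycenter of the first $100^j$ nodes of $w$. By~\eqref{eq:probe} we observe $y_p-\xi'$ for every $p$ in the bundle. The Fourier transform of $\mu$ at $\theta_j$ is $\mathrm i\delta_j/2+O(e^{-\nu^2})$. By~\eqref{eq:freq}, the known number $\chi=\E e^{\mathrm i\ip{\theta_j}{y_p}}$ then has modulus at least $\delta_je^{-2P}/3$. Consequently
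$$\frac1{m_j\chi}\sum_pe^{\mathrm i\ip{\theta_j}{y_p-\xi'}}=e^{-\mathrm i\ip{\theta_j}{\xi'}}(1+\epsilon),\qquad \E|\epsilon|^2\le9e^{-P}.$$
Taking the argument and correcting for $\xi_w-\xi'$ by (a), we get a \emph{reading} $r_j(w)\in[0,1)$. Except with negligible probability, it is within $P^{-2}$ of $\phi_j(\xi_w)$ modulo 1.

(c) At a hub $u$, the probes of type 0 give the observations $y_p-\xi_u$. Their average yields an unbiased estimate $\tilde\xi_u$ of $\xi_u$. Since $\mu\le2g_\nu$, its error is sub-Gaussian at scale $O(P^2)$, and at scale $O(P^{-1})$ for a seed. Except with negligible probability, for $j=1,2$ the quantity $|\phi_j(\tilde\xi_u-\xi_u)|$ is at most $P^3/4$, and at most $1/4$ for a seed.

Call a hub or a link \emph{good} if all its estimates have the stated accuracy. This event depends only on the noises and the probe positions inside that hub or link. So these events are independent, and each fails with probability at most a negligible $\eta_0$.

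\emph{What a link reveals.} If $w$ carries a bundle of type $j\in\{1,2\}$, let $z_j(w)$ be the integer nearest to $\phi_j(\xi_w)-r_j(w)$. Consider a wire of color $\kappa$ from $u$ to $v$, and suppose that its link and both hubs are good. Then $\phi_j(\xi_w)$ is within $P^{-2}$ of $z_j(w)+r_j(w)$. Rounding the estimates (a) therefore gives exactly the increments of $z_1$ along the first half and those of $z_2$ along the second half. At $w_L$, identity~\eqref{eq:beat} gives
$$r_{\kappa+2}-10^{\kappa+1}r_1-\frac{r_1-r_2}{q_\kappa}=\frac{z_1-z_2}{q_\kappa}+O(P^{-2})\pmod1,$$
which determines $z_1(w_L)-z_2(w_L)$ modulo $q_\kappa$. Adding up, we obtain $z_1(u)-z_2(v)$ modulo $q_\kappa$. The opposite wire gives $z_1(v)-z_2(u)$ modulo $q_\kappa$.

\emph{Decoding.} At a seed $v$, let $\hat z_j(v)$ be the integer nearest to $\phi_j(\tilde\xi_v)-r_j(v)$. At any other hub $v$, the five links from the previous layer propose residues of $z_j(v)$ modulo five different primes. Let $\hat z_j(v)$ be an integer within $P^3/3$ of $\phi_j(\tilde\xi_v)$ that matches at least four of them; if there is none, take any integer in this range. There is at most one match, since two matches would agree modulo three primes and differ by less than $P^3$.

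Call a seed \emph{safe} if it is good. Call another hub safe if it is good and at least four of its links from the previous layer are good and come from safe hubs. By induction, $\hat z_j=z_j$ at safe hubs. The descending paths from a hub form a tree, because the girth exceeds $2\ell$. So the five branches are independent, and the probability $p_h$ that a hub of layer $h$ is unsafe satisfies
$$p_0\le\eta_0,\qquad p_{h+1}\le\eta_0+10(p_h+\eta_0)^2 .$$
Hence $p_h\le2\eta_0$ for all $h$.

\emph{The error.} Define $\hat\xi_v$ by $\phi_j(\hat\xi_v)=\hat z_j(v)+r_j(v)$ for $j=1,2$. If $v$ is safe, then $|\hat\xi_v-\xi_v|=O(P^{-5/2})$. In every case $|\hat\xi_v-\tilde\xi_v|=O(P^{5/2})$, so $\E|\hat\xi_v-\xi_v|^4=O(P^{10})$. The Cauchy--Schwarz inequality gives $\E|\hat\xi_v-\xi_v|^2=O(P^{-5})$.

Finally, estimate every other node by adding the measurements along a shortest path from the leader of a hub. The mean square error is $2+O(P^{-5/2})$ for the probes of type 0. It is $O(L)$ for the remaining nodes, whose fraction is negligible.
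\end{proof}

\subsection{Local mean-square performance}
In this subsection $\sigma^2=1/2$. By~\eqref{eq:probe}, the measurements are functions of the following independent variables: the positions of the core nodes, the noises between core nodes, the $y_p$, and the vectors of residuals. To \emph{move} a core by $D\in\R^2$ means to add $D$ to the positions of its nodes and to the $y_p$ of its probes. This changes no measurement inside the core or on its probes. The \emph{cost} of the move is the total variation distance between the laws of the original and of the moved variables.

\begin{lemma}[Invisible moves]\label{lem:move}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] Moving an inner core of a wire by $D$ has negligible cost, provided that $|D|\le P^3$ and that $\phi_j(D)\in\Z$ for every type $j$ of bundle on that core.
\item[(ii)] Moving a hub other than a seed by $a_1$ or by $a_2$ has cost $O(P^{-5/2})$.
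\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega^2=\nu^2+s^2$ and $\rho=\nu^2/\omega^2$. A Gaussian integration gives $\mu*g_s=g_\omega(1+\psi)$, where
$$\psi(y)=\sum_{l=1}^{12}\delta_l\,e^{-\rho s^2|\theta_l|^2/2}\sin(\rho\ip{\theta_l}{y}).$$
The case $s=0$ describes a core node. Since $|\psi|\le12e^{-3P}$, the squared Hellinger distance between this density and its translate by $D$ is at most
\begin{equation}\label{eq:hell}
C\Big(|D|^2\nu^{-2}+\sup_y|\psi(y+D)-\psi(y)|^2\Big).
\end{equation}
The squared cost is at most a constant times the sum of~\eqref{eq:hell} over the moved variables. The $J$ core nodes contribute a negligible amount.

Consider a bundle of type $j$ with $\phi_j(D)\in\Z$. The terms of $\psi$ with $l<j$ are at most $\delta_je^{-3P}$ in absolute value. Those with $l>j$ are at most $e^{-49P}$, by~\eqref{eq:freq}. The term $l=j$ changes by at most $(1-\rho)|\theta_j||D|\le e^{-79P}$. The bundle thus contributes at most
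$$Cm_j\big(P^6e^{-80P}+\delta_j^2e^{-6P}+e^{-98P}\big)=O(e^{-P}),$$
which proves (i). For probes of type 0, every term of $\psi$ is at most $e^{-49P}$. In (ii) they contribute at most $Cm_0(P^{-1}\nu^{-2}+e^{-98P})=O(P^{-5})$.
\end{proof}

We now reveal to the estimator everything about the core of a hub except one integer. For a hub $u$, let $j(u)=1$ if its layer is even and $j(u)=2$ otherwise. Let $\zeta_u\in\{0,\dots,P^3-1\}$ be the residue of $\lfloor\phi_{j(u)}(\xi_u)\rfloor$ modulo $P^3$. Let $S_u$ consist of the measurements inside the hub and of the vectors $\bar x_i-\zeta_ua_{j(u)}$, for $i$ in its core. The pairs $(\zeta_u,S_u)$ of different hubs are independent.

For a random integer $\zeta$ and an observation $O$, define
$$\Upsilon_Q(\zeta\mid O)=Q\;\E\min_r\Pp(\zeta\equiv r\bmod Q\mid O).$$
This is the expected mass of the uniform part of the posterior law of $\zeta$ modulo $Q$. By concavity of the minimum, it cannot decrease when $O$ is replaced by a randomized function of $O$.

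\begin{lemma}[Reduction to residues]\label{lem:residue}
Under Assumption~\ref{ass}, the following hold with $\eta=CP^{-1/2}$.
\begin{enumerate}
\item[(i)] If $u$ is not a seed and $Q\le4P^2$, then $\Upsilon_Q(\zeta_u\mid S_u)\ge1-\eta$.
\item[(ii)] Declare each link \emph{open} independently with probability $\eta$. Let the \emph{output} of a link $uv$ of color $\kappa$ be $(\zeta_u,\zeta_v)$ if it is open, and $\zeta_u-\zeta_v$ modulo $q_\kappa$ otherwise. Then the measurements of each link can be generated from its output, $S_u$, $S_v$ and independent randomness, so that all the link measurements have the correct joint law with the variables of the hubs.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Moving $u$ by $a_{j(u)}$ turns $(\zeta_u,S_u)$ into $(\zeta_u+1,S_u)$, unless $\zeta_u=P^3-1$. This exception has probability $O(P^{-3})$, since $\mu\le2g_\nu$ and $\nu\gg P^3$. By Lemma~\ref{lem:move}(ii), the laws of the two pairs are within $O(P^{-5/2})$ in total variation. Writing $\pi_r=\Pp(\zeta_u\equiv r\bmod Q\mid S_u)$, we get
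$$\frac1Q-\E\min_r\pi_r\le\E\sum_{r\bmod Q}|\pi_r-\pi_{r-1}|=O(P^{-5/2}).$$
It remains to multiply by $Q$.

(ii) Given the variables of the hubs, the measurements of different links are independent, and the law of those of $uv$ depends only on $(S_u,S_v,\zeta_u,\zeta_v)$. Say that $j(u)=1$ and $j(v)=2$. Fix $S_u,S_v$, and change $(\zeta_u,\zeta_v)$ to another pair with the same difference modulo $q_\kappa$. The two end cores are then displaced by $D_u\in\Z a_1$ and $D_v\in\Z a_2$, where $\phi_1(D_u)\equiv\phi_2(D_v)$ modulo $q_\kappa$.

On the wire from $u$ to $v$, move the middle core by $D_u+D_v$. On the opposite wire, leave the middle core in place. Move the other inner cores by linear interpolation along each half-wire. Then $\phi_1$ of the displacement is a constant integer on the first half of each wire, and $\phi_2$ is a constant integer on the second half. At the middle cores, $\phi_{\kappa+2}$ is an integer by~\eqref{eq:beat}. By Lemma~\ref{lem:move}(i), the total cost of these moves is negligible.

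To keep all the measurements of the link unchanged, it remains to translate the noise of each of the $4LJ^2$ joining edges by $O(P^3/L)$. This changes the joint law of these noises by $O(P^3J/\sqrt L)=O(P^{-7})$ in total variation.

Thus the at most $P^6$ laws associated with one residue are pairwise within $O(P^{-7})$. The pointwise minimum of their densities has mass $1-O(1/P)\ge1-\eta$. Each of these laws is therefore a mixture of a law common to all of them, with weight $1-\eta$, and of a remainder. We sample from the remainder if the link is open, and from the common law otherwise.
\end{proof}

One residue of $\zeta_u$ says almost nothing about another one. So a hub must hear from two branches before it can inform a third, and on a tree without seeds this process does not get started.

\begin{proposition}[Local error]\label{prop:local}
Under Assumption~\ref{ass}, $H_t(1/\sqrt2)\ge cP$ for all $t\le\ell/2$.
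\end{proposition}
\begin{proof}
We may take $t=\lfloor\ell/2\rfloor$. Let $p$ be a probe of type 0 on a hub $o$ whose layer exceeds $\ell/2$. The ball of radius $t$ around $o$ in the skeleton is a tree without seeds, which we root at $o$. Its hubs and links contain all the measurements in $\F_{p,t}$.

For a hub $v$ of this tree, let $O_v$ consist of all the variables $S_u$ and all the link outputs in the subtree rooted at $v$. We claim that if the link from $v$ to its parent has modulus $q$, then
\begin{equation}\label{eq:induction}
\Upsilon_q(\zeta_v\mid O_v)\ge1-11\eta .
\end{equation}
For a leaf this follows from Lemma~\ref{lem:residue}(i).

Suppose that the claim holds for a child $w$ of $v$, whose link has modulus $q'$. Consider the pair formed by $O_w$ and the output of the link $vw$. Given $(\zeta_v,S_v)$, its law depends only on $\zeta_v$, and the pairs of different children are independent. If we also condition on the link not being open, the law depends only on $\zeta_v$ modulo $q'$. These $q'$ laws dominate a common measure of mass $\Upsilon_{q'}(\zeta_w\mid O_w)\ge1-11\eta$. Indeed, given $O_w$, each of the $q'$ outputs has probability at least $\min_r\Pp(\zeta_w\equiv r\bmod q'\mid O_w)$, whatever $\zeta_v$ is.

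Hence the pair can be generated from a \emph{message}, whose kind is decided by an independent coin. The message is $\zeta_v$ with probability $\eta$, it is $\zeta_v$ modulo $q'$ with probability at most $11\eta$, and otherwise it is empty. The hub $v$ has at most nine children. With probability at least $1-9\eta-36(11\eta)^2\ge1-10\eta$, their messages contain at most one residue and nothing else. Its modulus $q'$ differs from $q$, so the Chinese remainder theorem and Lemma~\ref{lem:residue}(i) give
$$\Upsilon_q(\zeta_v\mid S_v,\ \zeta_v\bmod q')\ge\Upsilon_{qq'}(\zeta_v\mid S_v)\ge1-\eta .$$
Since $(1-10\eta)(1-\eta)\ge1-11\eta$, this proves~\eqref{eq:induction}.

At the root, all the messages are empty with probability at least $1-120\eta$. Thus $\Upsilon_{q_1}(\zeta_o\mid O_o)\ge1/2$. A law on $\Z$ that gives mass at least $\beta/q$ to every class modulo $q$ has variance at least $\beta(q^2-1)/12$. Therefore $\E\,\mathrm{Var}(\zeta_o\mid O_o)\ge(P^2-1)/24$.

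Now $\xi_o-\zeta_oa_{j(o)}$ is part of $S_o$, and $|a_{j(o)}|^2\ge c/P$. So every estimator of $\xi_o$ from $O_o$ has mean square error at least $cP$. By Lemma~\ref{lem:residue}(ii), the same holds for estimators based on $\F_{p,t}$. The single measurement of $p$ gives $\bar x_p-\xi_o$ with mean square error 1, so the bound passes to $\bar x_p$ with a smaller $c$. There are at least $N/3$ such probes $p$.
\end{proof}

\subsection{Radius of useful cooperation}
We can now state the main result.

\begin{theorem}[Unlimited benefit in the plane]\label{th:plane}
There is an absolute constant $c>0$ with the following property. For all $K,\eps>0$ there exist $\nu$, $\Delta$, a density $\mu$ on $\R^2$ with covariance at most $\nu^2I$ and $|\mu/g_\nu-1|\le\eps$, and arbitrarily large connected graphs with $\degmax\le\Delta$, such that for i.i.d.\ positions with density $\mu$
$$H_\infty(1)\le3\qquad\text{and}\qquad H_t(1)\ge H_t(1/\sqrt2)\ge K\quad\text{for all }t\le c\log N .$$
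\end{theorem}
\begin{proof}
Fix $P$ large in terms of $K$ and $\eps$, and let $\ell\to\infty$. Apply Propositions~\ref{prop:global} and~\ref{prop:local}, and recall that $N\le C^\ell$.
\end{proof}

\begin{remark}[Higher dimensions]
For $k>2$, append independent Gaussian coordinates of variance $\nu^2$. The errors of independent groups of coordinates add up, so the gap $H_t(1)-H_\infty(1)\ge K-3$ persists.
\end{remark}

A gap that tolerates a reduction of the noise, as this one does, cannot extend beyond a logarithmic radius. The proof combines ball growing~\cite{A85} with an information argument in the spirit of~\cite{EM19}.

\begin{proposition}[A logarithmic radius suffices]\label{prop:log}
Given $k,\nu,\Delta,\eps$ and $0<\sigma'<\sigma$, there is $C_0$ such that $H_t(\sigma')\le H_\infty(\sigma)+\eps$ for all priors as in Section~\ref{sect:problem}, all graphs with $\degmax\le\Delta$, and all $t\ge C_0\log N$.
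\end{proposition}
\begin{proof}
Here $C$ may depend on $k,\nu,\Delta,\sigma,\sigma'$. Fix $\delta\in(0,1)$. Grow a ball until the next step would multiply its size by at most $1+\delta$. Cut the edges leaving it, remove it, and repeat. At most $\Delta\delta N$ edges are cut, and the pieces have diameter at most $2\log N/\log(1+\delta)$.

Let $\bb'$ be measurements of noise variance $1/\beta$ on the uncut edges, and $\bb''$ measurements of noise variance $\sigma^2$ on the cut ones. Put $u_i=\E[\bar x_i\mid\bb',\bb'']-\E[\bar x_i\mid\bb']$. Each cut edge carries at most $\frac k2\log(1+2\nu^2/\sigma^2)$ nats, so the difference of mutual informations
$$\psi(\beta)=I(\bar\xx;\bb',\bb'')-I(\bar\xx;\bb')$$
lies in $[0,C\delta N]$. In a Gaussian channel, the derivative of the mutual information with respect to the inverse noise variance is half the minimum mean square error of the input~\cite{GSV05}. Hence $\psi'(\beta)=-\frac12\sum\E|u_i-u_j|^2$, with the sum over uncut edges. We fix $\beta\in[\sigma^{-2},\sigma'^{-2}]$ for which this sum is at most $C\delta N$.

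The $u_i$ are the images of the centered positions under one orthogonal projection in $L^2$. So $\E|u_i-u_j|^2\le2k\nu^2$ on cut edges, and the average of $u$ over any $m$ nodes has second moment at most $k\nu^2/m$. If $N\ge m$, compare each $u_i$ with its average over a connected set of $m$ nodes containing $i$. An edge lies in at most $\Delta^{m+1}$ of these sets, so
$$\frac1N\sum_i\E|u_i|^2\le\frac{2k\nu^2}{m}+Cm\Delta^{m+1}\delta .$$
This is at most $\eps$ if we take $m$ large and then $\delta$ small. The estimator $\E[\bar x_i\mid\bb']$ thus has average error at most $H_\infty(\sigma)+\eps$. It uses only the piece containing $i$, at a noise level of at least $\sigma'$. Graphs with $N<m$ are covered by enlarging $C_0$.
\end{proof}

\section{Comparison with the scalar problem}\label{sect:line}
We now take $k=1$, and we do not keep the notation of the construction. The special feature of the line is its order, for which the posterior is log-supermodular. We first study laws of this kind with no reference to estimation. Let $S_i\subset\R$ be finite nonempty sets, let $f_i:S_i\to\R$ and $w>0$, and define on $\prod_iS_i$
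\begin{equation}\label{eq:gibbs}
\pi(z)\propto e^{U(z)},\qquad U(z)=\sum_if_i(z_i)+w\sum_{ij\in E}z_iz_j .
\end{equation}

Number the nodes from 1 to $N$. Let $\gamma_i(a)$, for $a\in S_i$, be independent Gumbel variables of unit scale and mean zero. We use their standard property: for a probability vector $\rho$, the maximum over $a$ of $\gamma_i(a)+\log\rho(a)$ has mean zero, and the maximizer has law $\rho$. A \emph{policy} is a random vector $Z$ in which $Z_i\in S_i$ is a function of $\gamma_1,\dots,\gamma_i$. Its \emph{regret} is
$$R(Z)=\log\sum_ze^{U(z)}-\E\Big[U(Z)+\sum_i\gamma_i(Z_i)\Big].$$
That the least regret is zero is Theorem~1 of~\cite{HJ12}. Inside $\KL$, a random vector stands for its law.

\begin{lemma}[Regret and entropy]\label{lem:regret}
\begin{enumerate}
\item[(i)] Every policy satisfies $R(Z)\ge\KL(Z\|\pi)$, and every law on $\prod_iS_i$ is the law of a policy that attains equality.
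\item[(ii)] Every such law $q$ has a coupling $(Z,Z')$ with $\pi$ whose coordinatewise maximum and minimum satisfy
$$\KL(Z\vee Z'\|\pi)+\KL(Z\wedge Z'\|\pi)\le\KL(q\|\pi).$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply the Gumbel property with $\rho$ the conditional law of $Z_i$ given $\gamma_1,\dots,\gamma_{i-1}$. It shows that $\E\gamma_i(Z_i)$ is at most the entropy of $Z_i$ given these variables, and hence at most its entropy given $Z_1,\dots,Z_{i-1}$. Summing over $i$ gives the inequality. For a law $q$, equality holds when $Z_i$ maximizes $\gamma_i(a)+\log q(a\mid Z_1,\dots,Z_{i-1})$.

(ii) Take such policies $Z,Z'$ for $q$ and $\pi$. Their maximum and minimum are policies. Passing to them preserves the sum of the terms that involve one node, and does not decrease $Z_iZ_j+Z_i'Z_j'$. So their regrets add up to at most $R(Z)+R(Z')=\KL(q\|\pi)$, and we apply (i).
\end{proof}

\begin{lemma}[Local approximation]\label{lem:local}
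Suppose that $S_i\subset[-B_i,B_i]$, with $B_i>0$, and let $T\ge1$ be an integer. There is a law $q$ on $\prod_iS_i$ with
$$\KL(q\|\pi)\le\frac{4w}{\sqrt T}\sum_{ij\in E}B_iB_j ,$$
whose $i$th marginal depends on the pairs $(S_j,f_j)$ only for $j$ within distance $T$ of $i$.
\end{lemma}
\begin{proof}
Represent a law on $S_i$ by its tail function $F_i(r)$, the mass of $(r,\infty)$. These functions form a finite-dimensional compact convex set $\mathcal K_i\subset L^2[-B_i,B_i]$, of squared diameter at most $2B_i$. For $v\in(0,1)$ put
$$Z_i^v=-B_i+\int_{-B_i}^{B_i}\mathbf 1\{F_i(r)>v\}\,dr\ \in S_i .$$
If $v$ is uniform, then $Z_i^v$ has tail function $F_i$. So $A_i(F_i)=\int_0^1(f_i+\gamma_i)(Z_i^v)\,dv$ is affine in $F_i$. Moreover, $\int_0^1Z_i^vZ_j^v\,dv$ equals
$$\iint\min\{F_i(r),F_j(r')\}\,dr\,dr'-B_j\int F_i-B_i\int F_j+B_iB_j .$$
Hence $\Phi(F)=w\sum_{ij\in E}\int_0^1Z_i^vZ_j^v\,dv$ is concave. A supergradient is
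$$g_i(F)(r)=w\sum_{j\sim i}\Big(-B_j+\int_{-B_j}^{B_j}\mathbf 1\{F_j(r')>F_i(r)\}\,dr'\Big),$$
where ties count $1/2$. It satisfies $|g_i|\le\lambda_i:=w\sum_{j\sim i}B_j$.

Let $F_i^0$ maximize $A_i$ on $\mathcal K_i$. With $\eta_i=1/(\lambda_i\sqrt T)$ and $\bar g_i^n=\E[g_i(F^n)\mid\gamma_1,\dots,\gamma_i]$, define
$$F_i^{n+1}=\mathop{\mathrm{argmax}}_{G\in\mathcal K_i}\Big\{A_i(G)+\ip{\bar g_i^n}{G}-\frac{\|G-F_i^n\|^2}{2\eta_i}\Big\}.$$
By induction, $F_i^n$ is a function of $\gamma_1,\dots,\gamma_i$. Also by induction, it involves $(S_j,f_j,\gamma_j)$ only for $j$ within distance $n$ of $i$, because the conditional expectation just integrates out independent variables.

For every $G\in\mathcal K_i$, the optimality of $F_i^{n+1}$ and Young's inequality give
$$A_i(G)-A_i(F_i^{n+1})+\ip{\bar g_i^n}{G-F_i^n}\le\frac{\|G-F_i^n\|^2-\|G-F_i^{n+1}\|^2}{2\eta_i}+\eta_iB_i\lambda_i^2 .$$
Summing over $n$ and using $A_i(F_i^0)\ge A_i(F_i^T)$, we obtain
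$$\sum_{n=0}^{T-1}\Big(A_i(G)-A_i(F_i^n)+\ip{\bar g_i^n}{G-F_i^n}\Big)\le2B_i\lambda_i\sqrt T .$$
Take for $G$ the tail function of the point mass at $Z_i^*$, where $Z^*$ is a policy of regret zero. Then $G-F_i^n$ is a function of $\gamma_1,\dots,\gamma_i$, so in expectation we may replace $\bar g_i^n$ by $g_i(F^n)$. Let $Z^{n,v}$ be the policy obtained from $F^n$ at level $v$. Summing over $i$ and using the concavity of $\Phi$, we get
$$\frac1T\sum_{n=0}^{T-1}\int_0^1R(Z^{n,v})\,dv\le\frac2{\sqrt T}\sum_iB_i\lambda_i=\frac{4w}{\sqrt T}\sum_{ij\in E}B_iB_j .$$
Let $q$ be the corresponding mixture of the laws of the $Z^{n,v}$. The bound follows from Lemma~\ref{lem:regret}(i) and the convexity of $\KL$. The $i$th marginal of $q$ has tail function $\frac1T\sum_n\E F_i^n$, which is local.
\end{proof}

For a general law of the form~\eqref{eq:gibbs}, a small relative entropy per node does not imply close marginals. For a posterior it does, because the posterior averages to the prior, which is a product.

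\begin{theorem}[Limited benefit on the line]\label{th:line}
Let $k=1$ and $\alpha=1+\nu^2/\sigma^2$. For every connected graph, all independent priors of variance at most $\nu^2$, Gaussian noise of variance $\sigma^2$, and every $t\ge1$,
$$H_t-H_\infty\le C(\nu^2+\sigma^2)\Big(\frac{\alpha^3}{t}\Big)^{1/18}.$$
\end{theorem}
\begin{proof}
Since $H_t\le\nu^2$, we may assume that $T=t-5\ge1$, and then that $N\ge5$. We center the priors. We may also assume that they have finite supports. Indeed, replace each $\bar x_i$ by its conditional expectation on finer and finer finite partitions. This does not increase the variance and converges in $L^2$. Since the noise is Gaussian, the joint law of the original $\bar\xx$ and the new measurements converges in total variation. So, for the given graph, $H_t$ and $H_\infty$ converge.

\emph{A pilot estimate.} Put $s^2=\nu^2+\sigma^2$, $w=\sigma^{-2}$ and $\tau_i=s/\sqrt{d_i}$. Then
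\begin{equation}\label{eq:tau}
w\sum_{ij\in E}\tau_i\tau_j\le\frac w2\sum_id_i\tau_i^2=\frac{\alpha N}2 .
\end{equation}
There are $\F_{i,4}$-measurable estimates $p_i$ whose errors $e_i=\bar x_i-p_i$ satisfy
\begin{equation}\label{eq:pilot}
\Pp(|e_i|>r\tau_i)\le Cr^{-6}\qquad(r>0).
\end{equation}
If $d_i\ge5$, split the $b_{ij}$ into five nearly equal groups and take the median of the five means. The variables $b_{ij}-\bar x_i$ are independent and centered, with variance at most $s^2$. The median errs by more than $r\tau_i$ only if three of the means do, so Chebyshev's inequality gives~\eqref{eq:pilot}. If $d_i\le4$, choose five nodes $j$ within distance 4 of $i$, and take the median of the sums of the measurements along shortest paths to them. Its error is at most the absolute value of the median of the five $\bar x_j$ plus the largest absolute path noise. This again gives~\eqref{eq:pilot}.

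The conditional law $\pi$ of $(e_i)$ given $\bb$ has the form~\eqref{eq:gibbs}, with $S_i=\operatorname{supp}\mu_i-p_i$ and
$$f_i(z)=\log\mu_i(p_i+z)-\frac{wd_i}2z^2+wz\sum_{j\sim i}(b_{ij}-p_i+p_j).$$
The pair $(S_i,f_i)$ is $\F_{i,5}$-measurable.

\emph{Truncation.} Let $M=T^{1/12}$ and $B_i=M\tau_i$. Define $\tilde\pi$ by replacing $S_i$ with $S_i\cap[-B_i,B_i]$; if this set is empty, use $\{0\}$ and $f_i=0$. Lemma~\ref{lem:local} and~\eqref{eq:tau} give a law $q$ with $\KL(q\|\tilde\pi)\le2\alpha NT^{-1/3}$, whose $i$th marginal is $\F_{i,t}$-measurable.

To compare $q$ with $\pi$, let $V_0=\{i:|e_i|\le B_i\}$, and let $\Omega$ consist of $V_0$ and $(e_j)_{j\notin V_0}$. Let $\pi^\Omega$ be the law of $(e_i)_{i\in V_0}$ given $\bb$ and $\Omega$. Put
$$W=w\sum_{j\notin V_0}\sum_{i\sim j}B_i|e_j| .$$
By~\eqref{eq:tau} and~\eqref{eq:pilot}, $\E W\le C\alpha NM^{-4}=C\alpha NT^{-1/3}$. Let $U_0$ collect the terms of $U$ that involve only nodes of $V_0$. Both $\pi^\Omega$ and the marginal $\tilde\pi_{V_0}$ are proportional to $e^{U_0}$ times a factor in $[e^{-W},e^W]$, on the same set. Hence
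$$\KL(q_{V_0}\|\pi^\Omega)\le\KL(q\|\tilde\pi)+4W .$$
Given $\bb$, draw $\Omega$ from its conditional law and, independently, a vector from $q$. Overwrite the coordinates outside $V_0$ by the $e_j$, and call $q'$ the resulting law. The joint convexity of $\KL$ gives
\begin{equation}\label{eq:kl}
\E\,\KL(q'\|\pi)\le\epsilon N,\qquad\epsilon=C\alpha T^{-1/3}.
\end{equation}
The $i$th marginals of $q$ and $q'$ differ in expected total variation by at most $\Pp(i\notin V_0)\le CT^{-1/2}$.

\emph{From entropy to marginals.} Translate all laws by $(p_i)$, so that $\pi$ is the posterior of $\bar\xx$. For each $\bb$, couple $q'$ and $\pi$ as in Lemma~\ref{lem:regret}(ii). Let $\mu_i^+$ and $\mu_i^-$ be the laws of $Z_i\vee Z_i'$ and $Z_i\wedge Z_i'$ after averaging over $\bb$. The average of $\pi$ is $\prod_i\mu_i$. Relative entropy is jointly convex, and it is superadditive when the reference law is a product. So~\eqref{eq:kl} gives
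$$\sum_i\big(\KL(\mu_i^+\|\mu_i)+\KL(\mu_i^-\|\mu_i)\big)\le\epsilon N .$$
For any $r$, the coupling and Pinsker's inequality yield
\begin{align*}
\E\big|q'(x_i>r)-\pi(x_i>r)\big|&\le\mu_i^+(r,\infty)-\mu_i^-(r,\infty)\\
&\le\big(\KL(\mu_i^+\|\mu_i)+\KL(\mu_i^-\|\mu_i)\big)^{1/2}.
\end{align*}
Averaging over $i$ and returning to $q$, we obtain
\begin{equation}\label{eq:cdf}
\frac1N\sum_i\E\big|q(x_i>r)-\pi(x_i>r)\big|\le\delta:=C\alpha^{1/2}T^{-1/6}.
\end{equation}

\emph{From marginals to the error.} Put $G_i(r)=\Pp(\bar x_i>r\mid\bb)-\Pp(\bar x_i>r\mid\F_{i,t})$ and
$$u_i=\int G_i(r)\,dr=\E[e_i\mid\bb]-\E[e_i\mid\F_{i,t}].$$
Then $H_t-H_\infty=\frac1N\sum_i\E u_i^2$. Since $q(x_i>r)$ is $\F_{i,t}$-measurable, \eqref{eq:cdf} gives $\frac1N\sum_i\E|G_i(r)|\le2\delta$. Chebyshev's inequality gives $\E|G_i(r)|\le2\nu^2/r^2$. Integrating the smaller of these bounds, we get $\frac1N\sum_i\E|u_i|\le8\nu\sqrt\delta$. Moreover, $\E u_i^4\le Cs^4$ by~\eqref{eq:pilot}. By H\"older's inequality,
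$$H_t-H_\infty\le(8\nu\sqrt\delta)^{2/3}(Cs^4)^{1/3}\le Cs^2\alpha^{1/6}T^{-1/18},$$
and $T\ge t/6$.
\end{proof}

\begin{remark}[Relation with~\cite{RFF13}]
The bound of~\cite{RFF13} is multiplicative and decays exponentially, but it concerns linear estimators and involves $\degmax$. Theorem~\ref{th:line} is additive and decays slowly, but it holds against all estimators and for all degrees. Both concern the average over the nodes.
\end{remark}

\section{Conclusion}
For independent positions and Gaussian noise, the limited benefit of cooperation is inherent in scalar problems. In the plane it can be destroyed by an arbitrarily small relative perturbation of a sufficiently wide Gaussian prior.

Several questions remain open. In our example $\nu/\sigma$ and the degrees are exponential in the performance ratio, and we do not know how large they must be for a gap to appear. The example also relies on a skeleton of large girth, so it says nothing about grids or geometric graphs. On the line, we do not expect the exponent $1/18$ to be sharp, and we have not determined whether a bound holds for each individual agent.

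\end{document}
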